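# Cancellation-free polynomial degree reduction in the $\mathcal L^2$-norm with linear circuits of size $o(N\log N)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A direct formula reduces a polynomial of degree $N$ to degree $M$, for the $\mathcal L^2$-norm on a symmetric interval and in the canonical basis, with $\mathcal O((N-M)M)$ operations. In this paper, we study how far this cost can be lowered without introducing cancellation, using linear circuits with precomputed constants. We construct exact cancellation-free circuits of size $\mathcal O(N(\log N)^{1-10^{-13}})$. We also prove that any regularly growing size bound attained by exact circuits with quasi-polynomial error amplification is attained without cancellation, up to a constant factor. For entrywise relative accuracy $N^{-c}$ with $c>0$ fixed, the optimal size is $\Theta(N)$. In contrast, removing every other even monomial exactly and without cancellation requires size $\Omega(N\log N)$ for infinitely many $N$.

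## 1. Introduction

Models built from polynomials, such as polynomial neural networks, can be made cheaper by replacing each polynomial with one of lower degree on the range of the data. Ben Abdallah, Henry and Ramanna [1] gave a direct formula for the canonical coefficients of the best replacement in the $\mathcal L^2$-norm on $[-l,l]$. It uses $\mathcal O((N-M)M)$ operations, and their example shows it to be more stable than a computation through Legendre polynomials. The formula is *cancellation-free*: it never combines contributions of opposite signs from one input coefficient to one output coefficient. It is natural to ask how much of the quadratic cost this property requires.

The matrix of the formula consists of an identity block and two rescaled Hilbert matrices. Hilbert matrices can be applied exactly in $\mathcal O(N\log N)$ operations with the fast Fourier transform (see [2] for generalizations), and recent Fourier circuits save a power of $\log N$ [3], [4], [5]. These methods depend on cancellation, and [3], [4] make no claim of stability. Multipole methods [6], [7] are approximate, with a cost of order $N\log(1/\varepsilon)$ for accuracy $\varepsilon$. Bidiagonal factorizations [8] are exact and avoid subtraction, but they have quadratic size. We know of no earlier exact cancellation-free method of subquadratic size for the Hilbert matrix. For matrix and polynomial multiplication, comparable requirements rule out fast algorithms altogether [9], [10].

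The closest earlier result is due to Hrubeš [11]. He showed that a sufficiently small multiple of an easy polynomial can be added to a fixed positive polynomial without using subtraction. We use a linear version of his idea. The Hilbert matrix is not such a small perturbation, and the main difficulty is to reach that situation exactly while losing only a constant factor in size.

The contribution of this work is as follows.

1. Let $f\ge1$ be nondecreasing with $f(2n)=\mathcal O(f(n))$. If degree reduction has exact circuits of size $\mathcal O(Nf(N))$ with quasi-polynomial amplification, then it has exact cancellation-free circuits of that size (Theorem 3.2). Thus, within this class of circuits, cancellation cannot improve the order of the cost.
2. Exact cancellation-free circuits of size $\mathcal O(N(\log N)^{1-10^{-13}})$ and polylogarithmic depth exist (Theorem 4.1). This uses the construction of [3].
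3. For entrywise relative accuracy $N^{-c}$ with $c$ fixed, the optimal size is $\Theta(N)$ (Proposition 5.1).
4. The first two results are false if every other even monomial is removed instead of the highest monomials (Theorem 5.1).

These results are asymptotic. The preparation of the constants is not counted, and the constant factor inherited from [3] is enormous. We do not decide whether exact degree reduction has circuits of linear size.

Section 2 describes the model and relates the problem to the Hilbert matrix. Section 3 removes cancellation from a given circuit, and Section 4 supplies the circuits to which this is applied. Section 5 contains the approximate case, the lower bounds and two examples.

## 2. Problem statement

In this section, we specify the matrix to be applied and the way in which cost and stability are measured. Let $l>0$, $0\le M<N$ and
$$\langle A,B\rangle_l=\frac1{2l}\int_{-l}^lA(x)B(x)\,dx.$$
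If $\sum_{m=0}^Mb_mX^m$ is the orthogonal projection of $\sum_{n=0}^Na_nX^n$ on $\mathbb R_M[X]$, we write $b=V^{[M,N,l]}a$, as in [1].

Indices start at $0$ and logarithms are in base $2$. Absolute values of matrices and inequalities between matrices are entrywise. A quantity is *polylogarithmic* if it is at most $c(\log 2n)^c$ for some constant $c$. It is *quasi-polynomial* if its logarithm has such a bound.

**Definition 2.1.** A *circuit* is a finite directed acyclic graph with nonzero real edge weights and distinct designated input and output nodes. Inputs have no incoming edges and outputs have no outgoing edges. Each node other than an input computes the weighted sum of its predecessors. The *size* is the number of edges, and the *depth* is the length of a longest path.

Each edge costs at most one multiplication and one addition. The circuit computes the matrix $A$ for which $A_{ij}$ is the sum, over the paths from input $j$ to output $i$, of the products of their weights.

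**Definition 2.2.** Let $\widehat A$ be the matrix computed when every weight is replaced by its absolute value.

- The circuit is *cancellation-free* if $\widehat A=|A|$, and *monotone* if all its weights are positive.
- Its *amplification* is the maximum of $\widehat A_{ij}/|A_{ij}|$ over the nonzero entries of $A$.
- Its *mass* is the sum of all the entries of $\widehat A$.

**Remark 2.1.** Suppose that a circuit of size $s$ and depth $h$ is evaluated with unit roundoff $u$, with rounded weights, pairwise summation and no overflow or underflow. Each path collects at most $h(2+\lceil\log s\rceil)$ rounding factors. As in the standard analysis [12], the computed vector is $(A+\Delta A)x$ with
$$|\Delta A|\le\left((1+u)^{h(2+\lceil\log s\rceil)}-1\right)\widehat A.$$
A cancellation-free circuit is therefore componentwise backward stable at every precision. Quasi-polynomial amplification allows the loss of polylogarithmically many additional bits in each nonzero entry.

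We will use the following rules without comment. Sizes add under sums, direct sums and products of matrices. Masses add under sums and direct sums, and they are submultiplicative under products. Passing to a submatrix increases neither quantity. Reversing the edges transposes the matrix and preserves size, depth, mass and monotonicity. A diagonal factor can be absorbed into the first or last edges, which multiplies the mass by at most its largest absolute entry.

We now describe the projection on an arbitrary set of monomials.

**Proposition 2.1.** Let $S\subset\mathbb N$ be finite, let $n\in\mathbb N\setminus S$, and let $S'$ be the set of elements of $S$ with the parity of $n$. The projection of $X^n$ on the span of $(X^m)_{m\in S}$ is $\sum_{m\in S'}v_{m,n}X^m$, where
$$v_{m,n}=\frac{\alpha_m\gamma_n}{n-m},\qquad \alpha_m=l^{-m}\frac{\prod_{k\in S'}(m+k+1)}{\prod_{k\in S'\setminus\{m\}}(m-k)},\qquad \gamma_n=l^n\prod_{k\in S'}\frac{n-k}{n+k+1}.$$

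**Proof.** Monomials of opposite parities are orthogonal, and $\langle X^m,X^k\rangle_l=l^{m+k}/(m+k+1)$ otherwise. The normal equations therefore state that
$$R(z)=\frac{l^n}{z+n+1}-\sum_{m\in S'}\frac{v_{m,n}l^m}{z+m+1}$$
vanishes on $S'$. Over the common denominator, the numerator of $R$ has degree at most $|S'|$. Hence, for some constant $\kappa$,
$$R(z)=\frac{\kappa}{z+n+1}\prod_{k\in S'}\frac{z-k}{z+k+1}.$$
The residue at $-n-1$ gives $\kappa=\gamma_n$, and the residue at $-m-1$ gives $v_{m,n}$. $\blacksquare$

**Remark 2.2.** This is the classical computation for Müntz systems [13]. We include it to display the factorization.

Take $S=[\![0,M]\!]$, and let $M'$ be its largest element of a given parity. For $m=M'-2i$ and $n=M'+2+2j$, we have $n-m=2(i+j+1)$. Consequently, the nonzero entries of $V^{[M,N,l]}$ form an identity block and at most two *parity blocks*. Up to the order of its rows and invertible diagonal factors, each parity block is a leading submatrix of a Hilbert matrix
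$$H_n=\left(\frac1{i+j+1}\right)_{0\le i,j<n}.$$
The objective is thus to find small monotone circuits for $H_n$.

## 3. Removing cancellation from an exact circuit

In this section, we show that a circuit for $H_n$ of moderate mass can be replaced by a monotone one. We fix a nondecreasing function $f\ge1$ with $f(2n)=\mathcal O(f(n))$ and consider the following hypothesis.

> $(\mathrm H_f)$ The matrices $H_n$ have circuits of size $\mathcal O(nf(n))$ and quasi-polynomial mass.

Implied constants may depend on those in $(\mathrm H_f)$. Bounded values of $n$ can always be handled with one edge per matrix entry. We denote by $J$ an all-ones matrix, and we begin with the linear version of the idea in [11].

**Lemma 3.1.** If an $m\times n$ matrix $E$ has a circuit of size $s$, depth $h$ and mass at most $1$, then $J+E$ has a monotone circuit of size at most $2s+\mathcal O(m+n)$ and depth at most $h+\mathcal O(\log 2n)$.

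**Proof.** Let $\sigma=\sum_jx_j$. For a node $g$, let $c_g$ be the total absolute weight of the paths from the inputs to $g$, with $c_g=1$ for an input. We compute both $g^+=c_g\sigma+g$ and $g^-=c_g\sigma-g$.

For the inputs, we use a balanced binary tree. Going up, we compute the sum of the inputs inside each subtree. Going down, we compute the sum outside each subtree by adding the outside sum of its parent to the inside sum of its sibling. This gives all the values $\sigma\pm x_j$ with $\mathcal O(n)$ positive edges.

If $g=\sum_ew_eg_e$, then $c_g=\sum_e|w_e|c_{g_e}$, so
$$g^\pm=\sum_{w_e>0}w_e\,g_e^\pm+\sum_{w_e<0}|w_e|\,g_e^\mp.$$
For an output $g$, the mass bound gives $c_g\le1$. The required value $\sigma+g=g^++(1-c_g)\sigma$ is then a nonnegative combination of computed values. $\blacksquare$

To make Lemma 3.1 applicable, we will split off polylogarithmically many terms of a geometric series. Computing these terms one at a time would be too expensive. We therefore need circuits for the moment matrices
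$$W_{d,n}=(j^k)_{0\le k<d,\ 0\le j<n},\qquad 0^0=1.$$
We first allow subtraction and use transposed interpolation, as in multilevel summation [14].

**Lemma 3.2.** Assume $(\mathrm H_f)$. There is a constant $c_0$ such that, for all powers of two $d\ge2$ and $B\ge d^2$, the matrix $W_{d,B}$ has a circuit of size $\mathcal O(Bf(d))$ and mass at most $2^{c_0d\log^2B}$.

**Proof.** Let $Y,Z\subset[\![0,3d-1]\!]$ have $d$ elements each, with one set entirely to the left of the other. Put $\omega=\prod_{y\in Y}(X-y)$. The matrix that sends the values on $Y$ of a polynomial of degree less than $d$ to its values on $Z$ has entries
$$\frac{\omega(z)}{(z-y)\,\omega'(y)}.$$
Up to a common sign and reordering, $(1/(z-y))$ is a submatrix of $H_{3d}$. Moreover, $|\omega(z)|\le(3d)^d$ and $|\omega'(y)|\ge1$. This interpolation matrix thus has a circuit of size $\mathcal O(df(d))$ and mass $2^{\mathcal O(d\log d)}$.

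We compose two such matrices along
$$\{0,2,\dots,2d-2\}\longrightarrow\{2d,\dots,3d-1\}\longrightarrow\{1,3,\dots,2d-1\}.$$
The product $\Lambda$ satisfies the same bounds. If $x'=x_{\rm even}+\Lambda^{\mathsf T}x_{\rm odd}$, then
$$\sum_{j=0}^{2d-1}x_jR(j)=\sum_{j=0}^{d-1}x'_jR(2j)\qquad\text{whenever }\deg R<d.$$
By an affine change of variable, the same map works on any $2d$ consecutive terms of an arithmetic progression.

Starting from the $B$ inputs, round $t=0,1,\dots$ applies this map to consecutive groups of $2d$ values. It replaces values located at the multiples of $2^t$ by values located at the multiples of $2^{t+1}$, and it preserves the first $d$ moments. Its size is $\mathcal O(2^{-t}Bf(d))$ and its mass is at most $B\,2^{\mathcal O(d\log d)}$.

After $\log(B/d)$ rounds, $d$ values remain. We compute their moments with at most $d^2\le B$ edges, each of weight at most $B^d$. Adding the sizes and multiplying the masses gives the result. $\blacksquare$

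This mass is large. However, on a short block far from the origin, the local moment of order $a$ enters with a factor that decreases rapidly with $a$. The next lemma balances these two effects.

**Lemma 3.3.** Assume $(\mathrm H_f)$ and fix $c>0$. For $1\le d\le(\log n)^c$, the matrix $W_{d,n}$ has a monotone circuit of size $\mathcal O(nf(d))$.

**Proof.** We may assume that $n$ is large and, after increasing $c$, that $d\ge2$ is a power of two. Put $B=d^2$. We divide the columns into blocks of length $B$, completing the last block if necessary. The blocks that start below $\sqrt n$ are computed directly, with at most $d(\sqrt n+B)=\mathcal O(n)$ edges.

Consider a block that starts at $j_0\ge\sqrt n$. For $0\le k<d$ and $0\le s<B$, we have
$$(j_0+s)^k=j_0^k(1+E_{ks}),\qquad E_{ks}=\sum_{a=1}^k\binom ka j_0^{-a}s^a.\tag{1}$$
To apply $E$, it suffices to compute the local moments $\mu_a=\sum_ss^ax_{j_0+s}$ for $1\le a<d$ and to combine them with at most $d^2=B$ edges.

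Let $\lambda$ be the power of two in $[\sqrt{\log n},\,2\sqrt{\log n})$, and put $d_i=\min(\lambda^i,d)$. This sequence goes from $d_0=1$ to $d$ in at most $\lceil2c\rceil$ steps. We take the moments $\mu_a$ with $d_{i-1}\le a<d_i$ from one copy of the circuit of Lemma 3.2 for $W_{d_i,B}$. The resulting circuit for $E$ has size $\mathcal O(Bf(d))$.

For such an index $a$, we have $d_i\le\lambda a$. The total absolute weight of the paths that end at $\mu_a$ is therefore at most
$$2^{c_0\lambda a\log^2B}\le n^{a/4},$$
because $\lambda\log^2B=\mathcal O\big(\sqrt{\log n}\,(\log\log n)^2\big)=o(\log n)$. Since $\binom ka\le d^a$ and $j_0\ge\sqrt n$, the circuit for $E$ has mass at most
$$d\sum_{a\ge1}\left(d\,n^{-1/4}\right)^a\le1$$
for large $n$.

Lemma 3.1 now gives a monotone circuit of size $\mathcal O(Bf(d))$ for $J+E$. By Eq. (1), it remains to multiply output $k$ by $j_0^k>0$ and to add the results of the $\mathcal O(n/B)$ blocks. $\blacksquare$

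We can now treat the Hilbert matrix itself.

**Theorem 3.1.** Under $(\mathrm H_f)$, the matrices $H_n$ have monotone circuits of size $\mathcal O(nf(n))$. If the circuits in $(\mathrm H_f)$ have polylogarithmic depth, then so do the monotone circuits.

**Proof.** It suffices to consider powers of two. We have
$$H_{2n}=\begin{pmatrix}H_n&G_1\\G_1&G_2\end{pmatrix},\qquad G_t=\left(\frac1{tn+1+i+j}\right)_{0\le i,j<n}.\tag{2}$$
Since $\sum_{2^k\le n}2^kf(2^k)\le2nf(n)$, we only need monotone circuits of size $\mathcal O(nf(n))$ for $G_1$ and $G_2$ when $n$ is large.

Reversing the columns of $G_t$ gives $G=(1/(y_i-j))$, where $y_i=(t+1)n+i\in[2n,4n)$. Let $K\ge1$ bound the mass of the given circuit for $H_{2n}$, and put $d=\lceil\log(4nK)\rceil$. By $(\mathrm H_f)$, we can choose $K$ so that $d$ is polylogarithmic. We use the exact identity
$$\frac1{y_i-j}=\frac{1+E_{ij}}{y_i}+\sum_{k=1}^{d-1}\frac{j^k}{y_i^{k+1}},\qquad E_{ij}=y_i\left(\frac n{y_i}\right)^d\frac1{y_i-j}\left(\frac jn\right)^d.\tag{3}$$

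The matrix $E$ is $G$ multiplied by two diagonal matrices whose entries are at most $4n2^{-d}$ and $1$, respectively. It therefore has a circuit of size $\mathcal O(nf(n))$ and mass at most $4n2^{-d}K\le1$. By Lemma 3.1, the first term of Eq. (3) has a monotone circuit of the required size.

By the binomial theorem, the second term of Eq. (3) equals
$$y_i^{-d}\sum_{k=1}^{d-1}\ \sum_{a=0}^{d-1-k}i^a\binom{d-1-k}{a}\big((t+1)n\big)^{d-1-k-a}j^k.$$
Its matrix is $D\,W_{d,n}^{\mathsf T}\,\Gamma\,W_{d,n}$, where $D$ is positive diagonal and $\Gamma$ is a nonnegative $d\times d$ matrix. By Lemma 3.3, it has a monotone circuit of size $\mathcal O(nf(d)+d^2)=\mathcal O(nf(n))$.

Finally, each path in the construction passes through $\mathcal O(\log n)$ copies of the given circuits, possibly transposed or doubled, and through $\mathcal O(\log n)$ other edges. This proves the statement about depth. $\blacksquare$

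**Theorem 3.2.** Let $f\ge1$ be nondecreasing with $f(2n)=\mathcal O(f(n))$. The following statements are equivalent.

1. For some $l>0$, the matrices $V^{[2n-1,4n-1,l]}$, $n\ge1$, have circuits of size $\mathcal O(nf(n))$ and quasi-polynomial amplification.
2. For all $M<N$ and $l>0$, the matrix $V^{[M,N,l]}$ has a cancellation-free circuit of size $\mathcal O(Nf(N))$, uniformly in $M$ and $l$.
3. Hypothesis $(\mathrm H_f)$ holds.

The equivalence remains true if polylogarithmic depth is required in all three statements.

**Proof.** Statement 2 implies Statement 1, with amplification $1$.

Assume Statement 1. The even parity block of $V^{[2n-1,4n-1,l]}$ is $H_n$ up to reordering and invertible diagonal factors, and these operations do not change the amplification. A circuit of amplification $K$ thus gives a circuit for $H_n$ of no larger size and of mass at most $n^2K$. This is Statement 3.

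Assume Statement 3. We compute each parity block of $V^{[M,N,l]}$ by restricting the monotone circuit of Theorem 3.1 for $H_N$ and absorbing the diagonal factors. Every path from $a_n$ to $b_m$ then has the sign of $\alpha_m\gamma_n$. Adding $M+1$ edges for the identity block gives Statement 2. Each of these steps preserves polylogarithmic depth. $\blacksquare$

**Remark 3.1.** The radix-two Fourier transform gives circuits for $H_n$ of size $\mathcal O(n\log n)$, logarithmic depth and polynomial mass. Theorem 3.2 therefore already gives exact cancellation-free degree reduction in $\mathcal O(N\log N)$ operations, without the next section.

## 4. Determining exact circuits of size $o(N\log N)$

In this section, we verify $(\mathrm H_f)$ for $f(n)=(\log2n)^{1-\delta}$, where $\delta=10^{-13}$. We temporarily allow complex weights. Let
$$C=\frac12\begin{pmatrix}1+\mathrm i&1-\mathrm i\\1-\mathrm i&1+\mathrm i\end{pmatrix}.$$
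We rely on the following result.

**Proposition 4.1** (OpenAI [3, Section 2])**.** There is a constant $0<\theta<1-2\delta$ such that $C^{\otimes k}$ has a complex circuit of size $\mathcal O(2^k(k+1)^\theta)$ and depth $(k+1)^{\mathcal O(1)}$, with weights in a fixed finite set.

**Remark 4.1.** The size bound is stated in [3], and the other two properties can be read from its proof. That proof reduces $k$ to $\lfloor k/10^6\rfloor$ in a bounded number of rounds. Each round is a batch of parallel recursive calls, a permutation, or a fixed linear map applied to disjoint groups of coordinates. Hence only finitely many weights occur, and the depth satisfies $h(k)\le c\,(1+h(\lfloor k/10^6\rfloor))$ for a constant $c$.

We also need to control the weights in the passage from $C^{\otimes k}$ to convolution. The next proof follows the method of [3], [4], namely borrowed coordinates and coprime lengths, in a form that makes this control explicit.

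**Lemma 4.1.** Every real $n\times n$ Toeplitz matrix with entries in $[-1,1]$ has a real circuit of size $\mathcal O(n(\log2n)^{1-\delta})$, polylogarithmic depth and quasi-polynomial mass. The bounds are uniform in the entries.

**Proof.** *Step 1: Kronecker products.* The matrix $C$ is unitary, and the first entry of $C\operatorname{diag}(1,e^{\mathrm i\varphi})C$ has modulus $|\sin(\varphi/2)|$. Two unitary $2\times2$ matrices whose first entries have equal moduli differ by unitary diagonal factors. By the singular value decomposition, every $2\times2$ matrix $G$ can thus be written as
$$G=D_0CD_1CD_2CD_3CD_4,$$
where the $D_i$ are diagonal with entries of modulus at most $\max(1,\|G\|_2)$. By Proposition 4.1, a Kronecker product of $k$ such matrices with bounded entries has a circuit of size $\mathcal O(2^k(k+1)^\theta)$, depth $(k+1)^{\mathcal O(1)}$ and weights of modulus $2^{\mathcal O(k)}$.

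*Step 2: small Fourier matrices.* A *layer* is a matrix that, up to permutations of its rows and columns, is a direct sum of $1\times1$ and $2\times2$ blocks with entries bounded by an absolute constant. Let $F_r$ be the unitary Fourier matrix of order $r$, and let $p$ be a large prime. Bluestein's reduction to radix-two transforms gives a circuit for $F_p$ with $\mathcal O(p\log p)$ nodes, depth $\mathcal O(\log p)$, bounded weights and bounded degrees. The same holds for $F_p^{-1}$, which is a row permutation of $F_p$.

We first implement $(x,y,w)\mapsto(x,y+F_px,w)$, where $w$ has one coordinate of arbitrary value for each non-input node. In order of depth, we add to each of these coordinates the weighted sum of its predecessors. The output coordinates then contain $F_px+Uw$ for a fixed matrix $U$. We add them to $y$ and undo the sweep. We repeat this with the edges leaving the inputs omitted, and subtract the resulting $Uw$ from $y$. The edges that enter nodes of a given depth split into a bounded number of matchings, so the whole map takes $\mathcal O(\log p)$ layers.

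Three maps of this kind give
$$(x,y)\mapsto(x,\,y+F_px)\mapsto(-F_p^{-1}y,\,y+F_px)\mapsto(-F_p^{-1}y,\,F_px),$$
which is $F_p\oplus F_p$ up to a signed permutation. Now take $p+1$ blocks of $p$ coordinates and group them in pairs. We can treat $\Omega(p/\log p)$ pairs at once, borrowing their coordinates $w$ from the other blocks. Hence $I_{p+1}\otimes F_p$ is a product of $\mathcal O(\log^2p)$ layers.

The Cooley–Tukey factorization expresses $F_{p^2}$ through two copies of $I_p\otimes F_p$, permutations and a unitary diagonal matrix. Therefore $F_{p^2}$ is a submatrix of a product of $\mathcal O(\log^2p)$ layers of order $p^2+p$.

*Step 3: a large Fourier matrix.* Let $n$ be large. By the prime number theorem, there is an integer $z=\Theta(\log n)$ such that the product of the primes in $(z,2z]$ exceeds $2n$. We multiply their squares in increasing order for as long as the product stays at most $2n$, and call the result $P$. Let $R$ be the least power of two with $L=PR\ge2n$. Then $L<4n$ and $R\le8z^2$. By the Chinese remainder theorem, $F_L$ is equal to $F_R\otimes\bigotimes_{p\mid P}F_{p^2}$ up to permutations.

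We pad the products of Step 2 with identity layers to a common length $\mathcal O(\log^2z)$ and take their Kronecker product layer by layer. The resulting factors have order
$$\prod_{p\mid P}(p^2+p)\le P(1+1/z)^z\le eP.$$
Up to permutations, each factor is a direct sum of Kronecker products of at most $z$ bounded blocks of order $1$ or $2$. By Step 1, it has a circuit of size $\mathcal O(Pz^\theta)$, depth $z^{\mathcal O(1)}$ and weights of modulus $2^{\mathcal O(z)}$. Using the radix-two transform for $F_R$, we obtain a circuit for $F_L$ of size
$$\mathcal O(Lz^\theta\log^2z)=\mathcal O(n(\log n)^{1-\delta}),$$
with polylogarithmic depth and weights of modulus $n^{\mathcal O(1)}$.

*Step 4: convolution.* The Toeplitz matrix is a submatrix of a circulant matrix $F_L^{-1}DF_L$, where $D$ is diagonal with entries of modulus at most $2n$. Separating real and imaginary parts replaces each edge by at most four real edges. Finally, a circuit of size $s$, depth $h$ and weights bounded by $K\ge1$ has mass at most $h(sK)^h$, which is quasi-polynomial here. $\blacksquare$

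**Theorem 4.1.** For all $M<N$ and $l>0$, the matrix $V^{[M,N,l]}$ has an exact cancellation-free circuit of size $\mathcal O(N(\log2N)^{1-10^{-13}})$ and polylogarithmic depth, uniformly in $M$ and $l$. The Hilbert matrix $H_N$ has a monotone circuit with the same bounds.

**Proof.** Reversing the columns of $H_n$ gives a Toeplitz matrix with entries in $[0,1]$. Lemma 4.1 thus establishes $(\mathrm H_f)$ for $f(n)=(\log2n)^{1-\delta}$, with polylogarithmic depth. We conclude with Theorems 3.1 and 3.2. $\blacksquare$

In the setting of Remark 2.1, these circuits return coefficients $\widetilde b_m$ such that
$$|\widetilde b_m-b_m|\le\big((1+u)^{\tau}-1\big)\Big(|a_m|+\sum_{n>M}|v_{m,n}|\,|a_n|\Big),$$
where $\tau$ is polylogarithmic in $N$. This is the same form of bound as for the direct formula with correctly rounded entries.

## 5. Lower bounds and examples

In this section, we first determine the cost when a small relative error is allowed. We then show that Theorems 3.2 and 4.1 do not extend to all projections on monomials. The following construction is a two-level form of the multipole idea [6].

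**Proposition 5.1.** Fix $c>0$. For $N\ge2$, $M<N$ and $l>0$, there is a cancellation-free circuit of size $\mathcal O(N)$ that computes a matrix $\widetilde V$ with
$$|\widetilde V-V^{[M,N,l]}|\le N^{-c}\,|V^{[M,N,l]}|.$$
The implied constant depends only on $c$. Every circuit that computes such a matrix has size at least $N/2$.

**Proof.** Every column of even index of $\widetilde V$ is nonzero, so at least $N/2$ inputs have an outgoing edge.

For the upper bound, we may assume that $N\ge256$. It suffices to approximate entrywise, by a monotone circuit, the Hilbert matrix whose order is the least power of two that is at least $N$. We decompose it by applying Eq. (2) repeatedly. The blocks of order $n\le\sqrt N$ contain $\mathcal O(N)$ entries in total, and we compute them directly.

After its rows and columns are reversed, a block of order $n>\sqrt N$ has entries $1/(w-i-j)$ for an integer $w$, and all its denominators are at least $n$. Put $B=\lceil\sqrt n\rceil$. Write $i=Bi'+s$ and $j=Bj'+t$ with $0\le s,t<B$, and let $Z=w-B(i'+j')\ge n$. With $r=\lceil8c\rceil$, we replace the entry $1/(Z-s-t)$ by
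$$\sum_{k<r}\frac{(s+t)^k}{Z^{k+1}}=\sum_{a+b<r}s^a\,\binom{a+b}{a}Z^{-a-b-1}\,t^b.$$
The relative error is $((s+t)/Z)^r\le(2N^{-1/4})^r\le N^{-c}$.

The right-hand side defines a monotone circuit with edges $j\to(j',b)\to(i',a)\to i$. Its size is at most $2rn+r^2B^2=\mathcal O(n)$. The orders of the blocks add up to $\mathcal O(N)$, which completes the proof. $\blacksquare$

We next remove the monomials $X^2,X^6,X^{10},\dots$ instead of the highest ones. The counting argument below adapts the information transfer method [15], which was applied to on-line convolution in [16].

**Theorem 5.1.** Let $n\ge2$ be a power of two, $N=4n-2$ and $l>0$. Let $U$ be the matrix, in the canonical basis, of the projection of $\mathbb R_N[X]$ on the span of the $X^m$ with $m\le N$ and $m\not\equiv2\pmod4$.

1. The matrix $U$ has a circuit of size $\mathcal O(n(\log n)^{1-\delta})$ and quasi-polynomial amplification.
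2. Every cancellation-free circuit for $U$ has size at least $\frac14n\log n$.

**Proof.** By Proposition 2.1, the nonzero entries of $U$ form an identity block and the block $(v_{4i,4j+2})$. Up to invertible diagonal factors, the latter is
$$Z=\left(\frac1{2(j-i)+1}\right)_{0\le i,j<n}.$$
This matrix is Toeplitz and $1/(2n)\le|Z_{ij}|\le1$, so Lemma 4.1 proves the first statement.

A cancellation-free circuit of size $s$ for $U$ gives one of size at most $s$ for $Z$. We replace each node $g$ of the latter by two nodes $g^+$ and $g^-$. Each edge $g_1\to g_2$ of weight $w$ becomes the two edges $g_1^{\epsilon}\to g_2^{\epsilon\operatorname{sgn}w}$, $\epsilon=\pm$, of weight $|w|$. We take the positive copies as inputs and outputs. The new circuit is monotone, has size at most $2s$, and adds up the paths of positive weight in the old circuit. Since there was no cancellation, it computes the positive part of $Z$. In particular, input $j$ reaches output $i$ if and only if $j\ge i$.

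We delete the nodes that no input reaches. For every other node $g$, let $t(g)$ be the least index of an input that reaches it. The function $t$ is nonincreasing along edges, equals $j$ at input $j$, and equals $i$ at output $i$.

Let $I\subset[\![0,n-1]\!]$ be a dyadic interval of length at least $2$, with lower half $I^-$ and upper half $I^+$. Let $\mathcal E_I$ be the set of edges along which $t$ passes from $I^+$ to $I^-$. Every path from an input in $I^+$ to an output in $I^-$ contains exactly one edge of $\mathcal E_I$. The paths through a fixed edge contribute a matrix of rank at most one. The block of $Z$ with rows $I^-$ and columns $I^+$ therefore has rank at most $|\mathcal E_I|$. This block is a Cauchy matrix with distinct nodes, so it is invertible and $|\mathcal E_I|\ge|I|/2$.

The sets $\mathcal E_I$ are disjoint, because $I$ is the smallest dyadic interval that contains the two values of $t$ on any edge of $\mathcal E_I$. Each of the $\log n$ possible lengths of $I$ contributes at least $n/2$ edges. Hence $2s\ge\frac12n\log n$. $\blacksquare$

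Cancellation thus saves an unbounded factor for this projection, although its matrix is given by the same Proposition 2.1. We end with two examples that connect our model to the computations in [1].

**Example 1.** $N=7$, $M=3$, $l=1$.

The even parity block is
$$\begin{pmatrix}v_{2,4}&v_{2,6}\\v_{0,4}&v_{0,6}\end{pmatrix}=\begin{pmatrix}\frac67&\frac57\\-\frac3{35}&-\frac2{21}\end{pmatrix}=\begin{pmatrix}\frac{15}4&0\\0&-\frac34\end{pmatrix}\begin{pmatrix}1&\frac12\\\frac12&\frac13\end{pmatrix}\begin{pmatrix}\frac8{35}&0\\0&\frac8{21}\end{pmatrix}.$$
All the negative signs come from the left diagonal factor. Any monotone circuit for $H_2$ therefore gives a cancellation-free circuit for this block.

**Example 2.** $N=150$, $M=40$, $l=1$.

These are the parameters of the stability experiment in [1]. Consider the circuit that computes the Legendre coefficients and then returns to the canonical basis, with one edge per nonzero entry of each of the two matrices. The path from $a_{42}$ to $b_0$ through the constant Legendre polynomial has weight $1/43$. On the other hand, $X^{42}$ minus its projection is the monic Legendre polynomial of degree $42$, so
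$$|v_{0,42}|=\binom{42}{21}\Big/\binom{84}{42}\approx3.2\cdot10^{-13}.$$
The amplification of this circuit thus exceeds $7\cdot10^{10}$. The direct formula has amplification $1$, and Theorem 4.1 retains that value for all $M<N$ with $o(N\log N)$ operations.
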